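# The largest convergence ball of a multipoint method of given order

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the radius in a ball convergence theorem can be once the order of the method is prescribed. We consider all deterministic methods without memory that use $n$ evaluations of a scalar function $F$ or of $F'$. The function is given only on the ball, and $F'/F'(x^*)$ has a Lipschitz constant $L$ that the method does not know. For real equations and every order $p$ with $3\cdot2^{n-3}<p\le 2^{n-1}$, we find the supremum of the possible radii. It is one of the fourteen numbers $\frac{2}{3L},\frac{4}{5L},\frac{6}{7L},\dots,\frac{28}{29L}$. For $n\ge4$ and the optimal order $2^{n-1}$ it is Newton's radius $\frac2{3L}$, in the real and in the complex case, and it is attained. For real equations and $n\le p\le2^{n-1}$, the supremum is $(1-e^{-\Theta(q\log q)})/L$, where $q=2^n/p$.

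**Mathematics Subject Classification** 65H05 · 65Y20

## 1 Introduction

We consider the approximation of a simple solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a differentiable $S$-valued function on an open ball $U(x^*,r)\subset S$, and $S$ is $\mathbb R$ or $\mathbb C$. A ball convergence theorem starts from hypotheses such as

$$F(x^*)=0,\quad F'(x^*)\ne0,\quad |F'(x^*)^{-1}(F'(x)-F'(y))|\le L|x-y|\quad (x,y\in U(x^*,r)). \tag{1.2}$$

It concludes that, if $Lr$ is small enough, a given method stays in the ball and converges from each of its points. For Newton's method the sharp condition is $Lr\le2/3$ [10, 11].

Multipoint methods [9] reach the order $2^{n-1}$ with $n$ evaluations [8]. That no higher order is possible was conjectured by Kung and Traub and recently proved by Colbrook [6]; see also [5]. Much less is known about the balls of these methods. Argyros and George [1] obtained a ball, under first-derivative hypotheses, for a scheme that combines a Jarratt-type step with Hermite interpolation. They remarked that their radius cannot exceed Newton's. That comparison concerns one method and one set of estimates, and it leads to the following question.

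*Does high order force a small ball, and what is the largest ball that any method of a given order and cost can have?*

As a motivating example, take $F(x)=x-x^2/2$, with $x^*=0$ and $L=1$. Newton's step sends $2/3$ to $-2/3$. The shortened step $x-\frac23F(x)/F'(x)$ of Jarratt [7], which is also the first substep in [1], sends $4/5$ to $-4/5$. So a shorter step is safe on a larger ball. On the other hand, an evaluation away from Newton's point contributes little to the order. We show that only the step lengths $2/(m+2)$ permit an order above $3\cdot2^{n-3}$. This leads to an exact answer in that range for real equations, and for its highest orders also for complex equations.

The dependence of the radius on the order was studied by Traub and Woźniakowski [12] for one-point interpolatory iterations with higher derivatives. Wasilkowski [13] showed that stationary iterations with linear information cannot converge globally. To our knowledge, the best radius over all multipoint methods of given order has not been determined before.

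Several of our tools come from earlier work. Placing a derivative evaluation so that a leading error term cancels goes back to Jarratt [7] and Brent [3]. Falling back on a safe step is a classical device [2]. Our bounds on the order adapt Colbrook's idea of moving the solution away from zeros of Wronskians [6], and the construction of a single entire counterexample in [4, 6].

Section 2 contains the theorems and their proofs. Examples follow in Sect. 3.

## 2 Local convergence of methods of given order

An *$n$-evaluation method* starts from a point $x$, makes at most $n$ evaluations of $F$ or $F'$, and returns the next iterate. The type and point of each evaluation, and the returned point, are arbitrary functions of $x$ and the preceding answers. These rules are the same for all $F$, $L$ and $r$.

- The method has *order $p$* if its error after one step is $O(|x-x^*|^p)$ as $x\to x^*$, for every $F$ that is analytic near a simple zero $x^*$. The constant may depend on $F$.
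- The method has *radius $\rho>0$* if, whenever (1.2) holds with $Lr\le\rho$ and the starting point lies in $U(x^*,r)$, all evaluation points and iterates lie in $U(x^*,r)$ and the iterates converge to $x^*$.

Let $R_n(p)$ be the supremum of the radii of the $n$-evaluation methods of order $p$. Throughout, $n\ge3$.

For $m=0,1,2,\dots$ define the parameters

$$c_m=\frac2{m+2},\qquad \rho_m=\frac{2m+2}{2m+3}.$$

Put $p_0=2^{n-1}$ and, for $m\ge1$,

$$p_m=3\cdot2^{n-3}+\begin{cases}2^{n-4-m},& m\le n-4,\\ 1,& m=n-2,\\ 0,&\text{otherwise}.\end{cases} \tag{2.1}$$

For a nonnegative 1-Lipschitz function $\gamma$ on $[0,1]$ with $\gamma(0)=0$, define

$$\Gamma(a)=\int_0^a\gamma(\tau)\,d\tau,\qquad \Psi_\gamma(a)=\frac{\gamma(a)}a+\frac{\Gamma(a)}{a(1-a)}\qquad(0<a<1).$$

If $\gamma(\tau)=\tau$, then $\Psi_\gamma(c_m/2)=1/\rho_m$. If $\gamma(\tau)=\operatorname{dist}(\tau,\{0,c\})$ and $0\le c\le a$, then

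$$\Psi_\gamma(a)=1-\frac ca+\frac{c^2+2(a-c)^2}{4a(1-a)}, \tag{2.2}$$

which decreases in $c$ for $c<2/3$.

We can now state the results.

**Theorem 2.1** *Let $3\cdot2^{n-3}<p\le2^{n-1}$.*

*(a) If $S=\mathbb R$, then*

$$R_n(p)=\frac{2m+2}{2m+3},\qquad\text{where } m=\max\{j:0\le j\le13,\ p_j\ge p\}.$$

*(b) If $S=\mathbb C$ and $m=\max\{j\ge0:p_j\ge p\}$, then $R_n(p)\le\rho_m$, with equality when $m\le2$.*

*In both cases $R_n(2^{n-1})=2/3$ for $n\ge4$, and this supremum is attained.*

**Theorem 2.2** *Let $S=\mathbb R$ and $1<p\le2^{n-1}$. Let $k$ be the largest integer in $\{0,\dots,n-2\}$ with $(k+2)2^{n-k-2}\ge p$. Then*

$$2^{k-1}\le\log_2\frac1{1-R_n(p)}\le2^{k+4}.$$

*In particular, for $n\le p\le 2^{n-1}$ and $q=2^n/p$, this logarithm lies between two absolute positive multiples of $q\log q$.*

The comparison with Newton's method does not depend on the particular hypothesis (1.2). An *affine copy* of a function with a starting point is obtained by an invertible affine change of the variable and multiplication of the function by a nonzero constant.

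**Theorem 2.3** *Let $S=\mathbb R$ or $\mathbb C$. Suppose that an $n$-evaluation method has order greater than $7$ if $n=4$, or greater than $13\cdot2^{n-5}$ if $n\ge5$. Let $F$ be differentiable on a bounded open set $D$, and let $x\in D$ satisfy $F(x)F'(x)\neq0$ and $x-F(x)/F'(x)\notin\overline D$. Then, on some affine copy of $(F,x)$, the method leaves the domain during its first step.*

We use the following normalization. If $F(x)F'(x)\ne0$, put

$$u=\frac{F(x)}{F'(x)},\qquad x(\tau)=x-\tau u,\qquad \varphi(\tau)=\frac{F(x(\tau))}{F(x)}. \tag{2.3}$$

Then $\varphi(0)=1$, $\varphi'(0)=-1$, and $x(1)$ is Newton's point. We call $\tau$ the *coordinate* of $x(\tau)$.

### 2.1 Methods with large balls

Each of our methods evaluates $F(x)$ and $F'(x)$, and then makes one or more tests. Whenever it meets a zero of $F$, it returns that point.

- **Method $A_0$** evaluates $F(x(1))$ and tests whether $|\varphi(1)|\le1/8$. If not, it returns $x(1)$.
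- **Method $A_m$**, $m\ge1$, evaluates $F'(x(c_m))$ and tests whether $|\varphi'(c_m)+1|\le\delta$. If not, it returns $x(c_m)$.
- **Method $B_k$**, for $S=\mathbb R$ and $1\le k\le n-2$, uses $d_i=2^{-2^{k-i}}$. For $i=1,\dots,k$ it evaluates $F(x(d_i))$ and tests whether $\varphi(d_i)\ge1-\frac32d_i$. At the first failure it returns $x(d_1)$.

If all tests are passed, the method repeats the following step. Among the polynomials of degree at most $n$ that match all the data, let $P$ have the least Euclidean norm of coefficients in powers of $t-x$. Let $z\in S$ be a zero of $P$ nearest to $x$. If there is none, or if $|z-x(1)|>\eta|u|$, return $x(1)$. Otherwise, return $z$ if $n$ evaluations have been made, and evaluate $F(z)$ if they have not.

Here $\delta$ and $\eta$ are positive constants.

**Proposition 2.4** *Method $A_m$ has order $p_m$, and $B_k$ has order $(k+2)2^{n-k-2}$. Moreover:*

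1. *$A_0$ has radius $2/3$ if $\eta=1/200$.*
2. *For $S=\mathbb R$, $1\le m\le13$ and $\rho<\rho_m$, method $A_m$ has radius $\rho$ if $\delta=(1-\rho/\rho_m)/3$ and $\eta=1/200$.*
3. *For $S=\mathbb C$, $m\in\{1,2\}$ and $\rho<\rho_m$, method $A_m$ has radius $\rho$ for suitable $\delta,\eta$.*
4. *$B_k$ has radius $1-2^{-2^{k-1}}$ if $\eta=1/200$.*

*Proof* **Order.** Let $F$ be analytic and $e=|x-x^*|\to0$. All tests are passed for small $e$.

The coefficients of $P$ are bounded, since the Hermite interpolant that also matches $F$ at the derivative point is a competitor. Hence $g=F-P$ has bounded derivatives near $x^*$. Since $P$ matches $F$ and $F'$ at $x$, we get $z-x^*=O(|g(x^*)|)$.

Write $g=Qh$, where $Q(t)=(t-x)^2\prod_i(t-z_i)$ and the $z_i$ are the further points at which $F$ has been evaluated. These points are distinct unless a zero of $F$ has been met. The function $h$ and its derivatives are bounded. In particular $z-x^*=O(e^2)$, so $z$ is always accepted. For $A_0$ and $B_k$, the estimate $z-x^*=O(|Q(x^*)|)$ gives the stated orders.

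For $A_m$ with $m\ge1$, let $y=x(c_m)$ and suppose that $j$ points $z_i$ have been used. Then

$$Q'(y)h(y)+Q(y)h'(y)=0,\qquad \frac{Q'(y)}{Q(y)}=\frac{m-j}{x^*-y}+O(1).$$

If $j\ne m$, it follows that $h(x^*)=O(e)$. If $j=m-1$, it follows that $h(y)+(x^*-y)h'(y)=O(e^2)$, so $h(x^*)=O(e^2)$. Thus the next point has error $O(e^{E_j})$, where

$$E_j=3+\mathbf 1_{j=m-1}-\mathbf 1_{j=m}+\sum_{0\le i<j}E_i .$$

Solving this recursion gives $E_{n-3}=p_m$.

**Two common estimates.** Assume (1.2) with $Lr\le\rho<1$, and let $a=(x-x^*)F'(x)/F(x)$ be the coordinate of $x^*$. Taylor's formula gives

$$|a-1|\le\frac\rho{2-\rho}. \tag{2.4}$$

Also, $\varphi'$ has a Lipschitz constant $\lambda$ satisfying

$$\lambda|a|\le\rho|\varphi'(a)|. \tag{2.5}$$

If $\rho<\rho_m$, the right side of (2.4) is less than $1-c_m/2$. Hence $|c_m-a|\le\theta|a|$ for some $\theta<1$ depending only on $m$ and $\rho$. So the step to $x(c_m)$ contracts the error uniformly.

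In the real case $\varphi'<0$ and $0<a<2$. If $a>0.505$, every step to $x(\tau)$ with $|\tau-1|\le1/200$ also contracts the error uniformly.

**Part 1.** Newton's point satisfies $|x(1)-x^*|\le Le^2/(2-2Le)<e$, so $|u|<2e$. We also have

$$\tfrac23|t-x^*|\le|F(t)/F'(x^*)|\le\tfrac43|t-x^*|$$

on the ball. A passed test therefore gives $|x(1)-x^*|\le e/4$, and all later points of the step lie within $e/2$ of $x^*$. The error is multiplied by at most $\max\{\frac12,Le/(2-2Le)\}<1$, which proves convergence.

**Part 2.** It suffices to show that a passed test implies $a>0.505$. Put $c=c_m$ and $\gamma(\tau)=\operatorname{dist}(\tau,\{0,c\})$. We claim that

$$(1-t)\gamma(t)+\Gamma(t)-t(1-t)/\rho_m\le0\qquad(0\le t\le0.505). \tag{2.6}$$

The left side is a convex quadratic on each of $[0,c/2]$, $[c/2,c]$ and $[c,1]$. It vanishes at $0$ and $c/2$, and it is negative at $c$. This settles $m=1$. For $2\le m\le13$ we have $2/15\le c\le1/2$, and (2.2) gives

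$$\Psi_\gamma(0.505)<1.031<29/28\le1/\rho_m.$$

This proves (2.6).

Suppose that the test is passed and $a\le0.505$. We have $-\varphi'\le1+\delta+\lambda\gamma$. Integration over $[0,a]$ and (2.5) give

$$1\le(1+\delta)a+\lambda\Gamma(a),\qquad \lambda\,(a/\rho-\gamma(a))\le1+\delta .$$

By (2.6), $\Gamma(a)\le(1-a)(\rho/\rho_m)(a/\rho-\gamma(a))$. Since $\rho/\rho_m=1-3\delta$, we obtain

$$1\le(1+\delta)\bigl(1-3\delta(1-a)\bigr)<1,$$

a contradiction.

**Part 3.** Normalize so that $x^*=0$, $x=1$ and $F'(0)=1$. Then $F'$ is $\rho$-Lipschitz on the closed unit disc and holomorphic inside. The functions with these properties form a compact family in $C^1$. Put $c=c_m$, $y=1-cu$ and $w=|1-u|$. We already know that $|y|<1$. By compactness, it suffices to prove that $F'(y)=F'(1)$ implies $w<1$.

Assume that $F'(y)=F'(1)$ and $w\ge1$. The function

$$H(t)=\frac{F'(t)-F'(1)}{\rho(1-t)}$$

is bounded by $1$ and vanishes at $y$. By Schwarz's lemma, $|H(t)|\le(t+|y|)/(1+t|y|)$ for $0\le t<1$. By Jensen's inequality,

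$$J:=\Bigl|\int_0^1(1-t)H(t)\,dt\Bigr|\le\frac{1+3|y|}{2(3+|y|)}\le\frac12 .$$

We have $w|F'(1)|=\rho J$, $1=F'(1)+\rho H(0)$ and $|F(1)|\ge1-\rho/2$. Hence

$$1/\rho_m<|y|+J/w,\qquad w\le(2-c)J|u|. \tag{2.7}$$

The second inequality gives $w\le m+1$. Inserted in the identity $|y|^2=1-c+cw^2-c(1-c)|u|^2$, it also gives

$$|y|^2\le1-c+cw^2\Bigl(1-\frac{1-c}{(2-c)^2J^2}\Bigr)\le1-c+\frac{cw^2}{(m+1)^2}. \tag{2.8}$$

Therefore $1/\rho_m<\chi(w)$, where

$$\chi(w)=\Bigl(1-c+\frac{cw^2}{(m+1)^2}\Bigr)^{1/2}+\frac1{2w}.$$

The function $\chi$ is convex, and $\chi(m+1)=1/\rho_m$.

For $m=1$ we have $\chi(1)<5/4$, a contradiction. For $m=2$ we have $\chi(4/3)<7/6$, so $w<4/3$. Then $|y|<0.78$ and $J<0.45$, and the first inequality in (2.8) gives $|y|^2\le1/2$. Now (2.7) gives $7/6<0.708+0.45$, which is false.

**Part 4.** Here $\rho=1-d_1$, and (2.4) gives $a>d_1$. So the step to $x(d_1)$ contracts the error uniformly.

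Suppose that the test at $d=d_i$ is passed. Then $\varphi(d)>0$, so $a>d$. The mean of $-\varphi'$ on $[0,d]$ is at most $3/2$, and hence

$$-\varphi'(\tau)\le\tfrac32+\lambda(\tau-d/2)\qquad(d\le\tau\le a).$$

With (2.5) this gives $\lambda\le3/d$. Integrating, we get

$$1\le\tfrac32a+\tfrac12\lambda a(a-d)\le\frac{3a^2}{2d}.$$

Thus $a\ge\sqrt{2d/3}$. The next coordinate $d_{i+1}=\sqrt d$ is less than $2a$, so the next point lies in the ball. After the last test, $a\ge1/\sqrt3>0.505$. □

### 2.2 Restrictions on all methods

Fix an $n$-evaluation method, with its rules extended arbitrarily to all data. In this subsection we assume the following.

> (H) There are a function on a bounded open set, and a starting point where neither the function nor its derivative vanishes, such that the first step of the method stays in the domain on every affine copy.

A method of positive radius satisfies (H), as a linear function shows.

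Under (H), as long as at most one of the nonzero values $F(x)$, $F'(x)$ is known, the method cannot use a point other than $x$. Indeed, there are affine copies with that value and arbitrarily small domain. On data with $F(x)F'(x)\ne0$ we may therefore assume that the first two evaluations are $F(x)$ and $F'(x)$. Adding repetitions at the end, we may also assume that exactly $n$ evaluations are made.

To compare orders of magnitude, we work in an ultrapower $K$ of $S$ over a nonprincipal ultrafilter on $\mathbb N$. Its elements are classes of sequences, and the method acts on them term by term. Let $\mathcal O$ be the ring of classes of bounded sequences, and let $\operatorname{st}:\mathcal O\to S$ be the limit along the ultrafilter. Then $\mathcal O$ is a valuation ring with residue field $S$. Let $v$ be its valuation. Fix a positive $e$ with $\operatorname{st}e=0$, and write $v(e)=1$. For an integer $q$, the inequality $v(z)\le q$ means that $|z|\ge Ce^q$ for some real $C>0$.

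Let $f,W\in S[t]$, where $f$ has a simple zero $\alpha\in S$ and $W(\alpha)\ne0$. Start the method at $x=\alpha+e$. Put $f_2=f$, $\alpha_2=\alpha$ and

$$M_2=\{W(t)(t-x)^2h(t):h\in\mathcal O[t],\ \deg h\le2n\}.$$

We shall choose polynomials $f_{i+1}\in f_i+M_i$ with zeros $\alpha_{i+1}$, for $2\le i\le n$. For $i<n$, the module $M_{i+1}$ is the kernel in $M_i$ of the $(i+1)$st evaluation that the method makes on $f_i$. Thus $f_i$ and $f_{i+1}$ give the same first $i$ answers. Define

$$b^i_j=\min\{v(g^{(j)}(\alpha_i)):g\in M_i,\ (t-\alpha_i)^j\text{ divides }g\}.$$

**Lemma 2.5** *The choices can be made with the following properties. The coefficients of each $f_i-f$ are smaller than a prescribed positive real number, $v(\alpha_i-\alpha)\ge2$, and neither $\alpha_n$ nor $\alpha_{n+1}$ is an evaluation point. For one of $f_n,f_{n+1}$, the error of the returned point has a valuation $E$ satisfying*

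$$E\le b^i_{k}+\sum_{j<k}2^{k-1-j}\,b^i_j\qquad(3\le i\le n,\ k=n-i). \tag{2.9}$$

We call such a choice a *resisting run*, and $E$ its *exponent*.

*Proof* Let $M\subset\mathcal O[t]$ be free of finite rank. For $\beta,r\in\mathcal O$ with $r\ne0$, put $s=(t-\beta)/r$. By elementary divisors over a valuation ring, $M$ has a basis $\kappa_jH_j(s)$ such that the $H_j\in\mathcal O[s]$ have linearly independent reductions and the numbers $\sigma_j=v(\kappa_j)$ are nondecreasing.

We have $\sigma_j\le v(\kappa)$ exactly when there are $j+1$ polynomials in $\mathcal O[s]$, with independent reductions, whose multiples by $\kappa$ lie in $M$. One step of elimination therefore gives, for every linear functional $\ell$,

$$\sigma_j(M)\le\sigma_j(M\cap\ker\ell)\le\sigma_{j+1}(M). \tag{2.10}$$

Call $M$ *regular at* $(\beta,r)$ if the basis can be chosen with $H_j\in s^j+s^{j+1}\mathcal O[s]$. The minima $b_j$ at $\beta$ then exist, and $b_j=\sigma_j-jv(r)$. Regularity persists when $v(r)$ is increased.

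Moreover, $M$ is regular at $(\beta+\xi r,r)$, with the same $\sigma_j$, for all but finitely many $\xi\in S$. To see this, avoid the zeros of the Wronskians of the reductions of $H_0,\dots,H_j$, for all $j$. The leading principal minors of the matrix of Taylor coefficients at $\xi$ are then units, and triangular elimination gives the required basis.

The module $M_2$ is regular at $(\alpha,e^2)$, and $b_j^2=2$. Suppose inductively that $M_i$ is regular at $(\alpha_i,r)$, where $v(r)=E_i:=b^i_0$. Let $g_0$ be its first basis element. For a small nonzero $\xi\in S$ put

$$\alpha_{i+1}=\alpha_i+\xi r,\qquad f_{i+1}=f_i-\frac{f_i(\alpha_{i+1})}{g_0(\alpha_{i+1})}\,g_0 .$$

The quotient is $O(|\xi|)$, so the change can be made as small as required. Choose $\xi$ so that $\alpha_{i+1}$ avoids the evaluation points named so far and, if $i<n$, so that $M_{i+1}$ is regular at $(\alpha_{i+1},r)$. By (2.10),

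$$E_{i+1}\ge E_i,\qquad b^{i+1}_j\le b^i_{j+1}+E_i .$$

The first inequality continues the induction. The second gives

$$E_{i+k}\le b^i_k+E_i+\dots+E_{i+k-1},$$

so $E_n$ is at most the right side of (2.9). Finally, $f_n$ and $f_{n+1}$ produce the same returned point, while $v(\alpha_{n+1}-\alpha_n)=E_n$. □

**Lemma 2.6** *Let $q$ be an integer. If every resisting run has exponent at most $q$, then the method has no order greater than $q$.*

*Proof* We construct polynomials $F_l\in S[t]$, beginning with $F_0(t)=t$, such that $|F_l-F_{l-1}|<2^{-l-3}$ for $|t|\le l+1$. By Rouché's theorem, each has exactly one zero $\zeta_l$ in the complex unit disc. This zero is simple and belongs to $S$.

At stage $l$, apply Lemma 2.5 with $f=F_{l-1}$, $\alpha=\zeta_{l-1}$ and $W=\prod(t-z)^2$, where $z$ runs over the evaluation points of all earlier stages. A suitable term of the resulting sequences gives $F_l$, a starting point $x_l$ and a returned point $X_l$ such that

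$$0<|x_l-\zeta_l|<1/l,\qquad |X_l-\zeta_l|>|x_l-\zeta_l|^{q+1/l},$$

and such that $\zeta_l$ is not an evaluation point of any stage so far.

The factor $W$ ensures that later stages preserve all earlier answers. Choose the later changes so small that the displayed inequalities remain true with $\zeta=\lim\zeta_l$ in place of $\zeta_l$. Then $\lim F_l$ is entire, has the simple zero $\zeta$, and violates every order $p>q$ along $(x_l)$. □

In a resisting run we have $\operatorname{st}(u/e)=1$. By the *position* of a point we mean the standard part of its coordinate (2.3). Every $\alpha_i$ has position $1$. Hence a point $y$ with finite position different from $1$ satisfies $v(y-\alpha_i)=1$.

**Lemma 2.7** *Consider a resisting run.*

*(a) If evaluations $3,\dots,k+2$ have finite positions different from $1$, where $1\le k\le n-2$, then $E\le(k+1)2^{n-k-1}$.*

*(b) Suppose that the third evaluation has finite position $c\ne1$. If it is a derivative evaluation and $c=c_m$, then $E\le p_m$. In all other cases $E\le3\cdot2^{n-3}$.*

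*Proof* (a) Let $y_1,\dots,y_k$ be the points in question. The polynomials

$$W(t)(t-x)^2(t-\alpha_{k+2})^j\prod_l(t-y_l)^2$$

show that $b_j^{k+2}\le2k+2$ for $j\le n-k-2$. Apply (2.9).

(b) Let $y$ be the third point, and put $G_j=W(t)(t-x)^2(t-\alpha_3)^j$. If $F(y)$ is evaluated, or if $y=x$, then $(t-y)G_j\in M_3$, so $b^3_j\le3$. Otherwise,

$$G_j'(y)=W(y)(y-x)(y-\alpha_3)^{j-1}(\alpha_3-x)\,\omega_j,\qquad \operatorname{st}\omega_j=(j+2)c-2 .$$

The combination $(y-\alpha_3)\omega_{j+1}G_j-\omega_jG_{j+1}$ has zero derivative at $y$. Dividing it by the coefficient of smaller valuation gives an element of $M_3$, and so

$$b_j^3\le2+\max\{0,\,1+v(\omega_{j+1})-v(\omega_j)\}.$$

If $c$ is not one of the $c_m$, all $\omega_j$ are units, and again $b^3_j\le3$.

If $c=c_m$, only $\omega_m$ is not a unit. Combining $G_{m-1}$ with $G_{m+1}$ in the same way shows that $b^3_{m-1}\le4$. With $\vartheta=\min\{1,v(\omega_m)\}$ we therefore have, for the indices at most $n-3$ that occur in (2.9),

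$$b^3_{m-1}\le3+\vartheta,\qquad b^3_m\le3-\vartheta,\qquad b_j^3\le3\quad\text{for all other }j .$$

The weights in (2.9) for $i=3$, extended by zeros, sum to $2^{n-3}$. The weight of index $m-1$ exceeds that of index $m$ by the last term of (2.1). Hence $E\le p_m$. □

The next lemma connects the order with the radius. Its point is that the answers in a resisting run also belong to a strongly curved function on a very small ball.

**Lemma 2.8** *Suppose that the method has radius $\rho<1$, and consider a resisting run after $i\ge2$ evaluations.*

*(a) Let $S=\mathbb R$. Let $\gamma$ be represented by a sequence of 1-Lipschitz functions on $\mathbb R$ that vanish at $0$ and are nonnegative on $[0,1]$. Suppose that the first $i$ evaluations, written in the coordinate $\tau$, annihilate $\Gamma$. If $a\in(0,1)$ is real and $\operatorname{st}\Psi_\gamma(a)>1/\rho$, then the next evaluation point, or the returned point if $i=n$, has a position $c$ with $|c-a|\le a$.*

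*(b) The same holds for $S=\mathbb C$ when $i=2$ and $\gamma(\tau)=\tau$.*

*Proof* The normalization (2.3) of $f_i$ is a polynomial $\varphi_i$ whose reduction is $1-\tau$. Since $\gamma(a)\le a$ and $\rho<1$, the hypothesis gives $\operatorname{st}\Gamma(a)>0$. Put

$$\varphi=\varphi_i-\lambda\Gamma,\qquad\lambda=\varphi_i(a)/\Gamma(a).$$

This function vanishes at $a$. In the original variable and scale, it gives the same first $i$ answers as $f_i$.

Up to infinitesimals, $\varphi'$ is $\lambda$-Lipschitz on bounded sets and $|\varphi'(a)|=1+\lambda\gamma(a)$. So (1.2) holds for $\varphi$ with a constant $L$ such that

$$\operatorname{st}(La)=1/\operatorname{st}\Psi_\gamma(a)<\rho.$$

For every real $r>a$ close enough to $a$, we have $Lr\le\rho$, and $U(a,r)$ contains the starting coordinate $0$. By the definition of radius, applied term by term, the next coordinate lies in $U(a,r)$. Let $r$ decrease to $a$. □

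### 2.3 Proofs of the theorems

A method of radius $\rho$ also has every smaller radius. In the upper bounds we may therefore assume $\rho<1$.

*Proof of Theorem 2.1* The lower bounds, and the attainment of $2/3$, follow from Proposition 2.4.

Let $m$ be as in the statement, and suppose that a method has radius $\rho>\rho_m$. Consider any resisting run. For $\gamma(\tau)=\tau$ we have $\Psi_\gamma(c_m/2)>1/\rho$. So Lemma 2.8 applies with $i=2$ and some $a<c_m/2$. The third position $c$ therefore satisfies $|c|<c_m$. By Lemma 2.7(b), either $E\le3\cdot2^{n-3}$, or the third evaluation is a derivative evaluation at position $c_j$ with $j>m$, and $E\le p_j$.

By the definition of $m$, we have $p_j<p$, except possibly when $S=\mathbb R$ and $j\ge14$. Suppose that we are in this case and that $p_j\ge p$. Then (2.1) gives $n\ge16$ and $p_{12}\ge p_j$. Hence $m\ge12$ and $\rho>26/27$.

Let $\tau_3$ be the third coordinate, and take $\gamma(\tau)=\operatorname{dist}(\tau,\{0,\tau_3\})$. Since $c_j\le1/8$, formula (2.2) gives

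$$\operatorname{st}\Psi_\gamma(\tfrac12)=\tfrac32-4c_j+3c_j^2\ge\tfrac{67}{64}>\tfrac{27}{26}>1/\rho .$$

So Lemma 2.8 applies with $i=3$ and some $a<1/2$. The fourth position is then less than $1$, and Lemma 2.7(a) with $k=2$ gives $E\le3\cdot2^{n-3}$.

Thus every resisting run has exponent at most $\lceil p\rceil-1$. By Lemma 2.6 the method does not have order $p$. The last assertion of the theorem follows because $p_j<2^{n-1}$ for $n\ge4$ and $j\ge1$. □

*Proof of Theorem 2.2* The lower bound is given by $A_0$ if $k=0$, and by $B_k$ if $k\ge1$.

For the upper bound, put $l=\min\{k+2,n-1\}$. Suppose that a method has radius $\rho>1-16^{-2^l}$, and let $\varepsilon=1/\rho-1$. In a resisting run, let $\mu_j$ be the largest position among the first $j+2$ points, with the returned point counted as point $n+1$. Thus $\mu_0=0$.

Assume that $\mu_j+\varepsilon\le1/4$, and put $a=\mu_j+\sqrt{2(\mu_j+\varepsilon)}<1$. Take $\gamma(\tau)=\max\{\tau-\mu,0\}$, with a real $\mu$ slightly larger than $\mu_j$. Then $\Gamma$ vanishes near all points used so far. The inequality $\Psi_\gamma(a)>1+\varepsilon$ is equivalent to

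$$(a-\mu)^2>2(1-a)(\mu+\varepsilon a),$$

which holds when $\mu$ is close to $\mu_j$. Lemma 2.8 gives $\mu_{j+1}\le2a$, and hence

$$\mu_{j+1}+\varepsilon\le4\sqrt{\mu_j+\varepsilon}.$$

Put $\nu_j=(\mu_j+\varepsilon)/16$. We have shown that $\nu_{j+1}\le\sqrt{\nu_j}$ whenever $\nu_j\le1/64$. Since $\nu_0<16^{-2^l}$, induction gives $\nu_l<1/16$, so $\mu_l<1$.

If $l=n-1$, the returned point has position less than $1$, so $E=1<p$. Otherwise $l=k+2\le n-2$. Lemma 2.7(a) then gives $E\le(k+3)2^{n-k-3}$, which is less than $p$ by the choice of $k$. In both cases Lemma 2.6 excludes order $p$. Therefore $1-R_n(p)\ge16^{-2^{k+2}}$.

For $p\ge n$, the number $k$ is the largest integer with $2^{k+2}/(k+2)\le q$. Hence $2^k$ is comparable to $q\log q$. □

*Proof of Theorem 2.3* Suppose that the method stays in the domain on every affine copy, so that (H) holds. Every starting point with nonzero values of the function and its derivative occurs in some affine copy of $(F,x)$. Hence the coordinate of the third evaluation always lies in the fixed set $\{\tau:x(\tau)\in D\}$. This set is bounded, and its closure does not contain $1$.

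By Lemmas 2.7(b) and 2.6, the order is at most $\max_{m\ge1}p_m$. This maximum is $7$ for $n=4$ and $13\cdot2^{n-5}$ for $n\ge5$, a contradiction. □

**Remark 2.9**

1. Center-Lipschitz conditions, Hölder conditions and the conditions on divided differences in [1] all pass to affine copies, with rescaled constants. By Theorem 2.3, a ball theorem under such hypotheses, for an optimal method of order at least eight, can hold only on a ball that Newton's step maps into its closure.
2. The case $n=3$ is exceptional, since $R_3(4)=4/5$. Jarratt's three evaluations, with a safeguard, combine the optimal order with a ball larger than Newton's.
3. The upper bounds use that $F$ need not be defined outside the ball, as in the usual form of ball convergence theorems. They make no claim about functions that satisfy (1.2) on a much larger set, or about methods that are given $L$.

## 3 Numerical examples

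**Example 3.1** Table 1 lists the values given by Theorem 2.1 for $S=\mathbb R$. The rows $n=3$ and $n=4$ also hold for $S=\mathbb C$.

**Table 1**

| $n$ | Range of $p$, followed by $R_n(p)$ |
|---|---|
| 3 | $(3,4]$: $4/5$ |
| 4 | $(7,8]$: $2/3$; $\quad(6,7]$: $6/7$ |
| 5 | $(13,16]$: $2/3$; $\quad(12,13]$: $8/9$ |
| 6 | $(26,32]$: $2/3$; $\quad(25,26]$: $4/5$; $\quad(24,25]$: $10/11$ |
| 7 | $(52,64]$: $2/3$; $\quad(50,52]$: $4/5$; $\quad(49,50]$: $6/7$; $\quad(48,49]$: $12/13$ |

**Example 3.2** Let $F(x)=\sin x$ on the real line, with $x^*=0$ and $L=1$. The parameters reported in [1] give the radius $0.0082$ for the scheme studied there. With four evaluations, Proposition 2.4 gives:

- order eight on $U(0,2/3)$, by $A_0$;
- order seven on $U(0,0.85)$, by $A_2$ with $\delta=1/360$;
- order six on $U(0,0.96)$, by $A_{13}$ with $\delta=1/525$.

**Example 3.3** This example shows why the list of radii ends at $m=13$. Let $\gamma(t)=\operatorname{dist}(t,\{0,\frac18\})$ and

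$$F(x)=1-x-\frac{128}{19}\int_0^x\gamma(t)\,dt .$$

Then $x^*=1/2$ and $L=128/67$. The values $F(0)$, $F'(0)$ and $F'(c_{14})$ are those of the linear function $1-x$. On such data, a method of order above $3\cdot2^{n-3}$ would go on to a point near $1$. But $0$ and $1$ are both at distance $64/(67L)$ from $x^*$, and $64/67<28/29$. The step of length $c_{14}$ is thus too short to detect the curvature of $F$.

## 4 Conclusion

For methods without memory that use $F$ and $F'$, and for functions with a Lipschitz derivative that are given only on the ball, high order does restrict the radius. For real equations we found the restriction exactly at all orders above three quarters of the optimal order. At all other orders greater than one we determined $\log\frac1{1-R_n(p)}$ up to an absolute factor. Optimal methods of order at least eight can match Newton's ball but cannot exceed it, in both the real and the complex case. The exact real values for $p\le3\cdot2^{n-3}$, and the complex values beyond $m=2$, remain open.
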